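# Sharp Speed Limits for an Optimal Output Consensus Controller Over Weight-Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal output consensus controller of Zhang, Liu, Ji and Wang imitates the centralized gradient flow when its coupling gains are large. This paper determines how much faster than that flow it can be at finite gains. Speed means the exponential rate at the optimum, for $C^2$ convex costs whose total Hessian there is nonsingular. For $N$ agents with scalar outputs, the supremum of the speed-up over costs, gains and strongly connected digraphs is exactly $2N-1$. Over weight-balanced digraphs it is exactly $N$. For any positive scalar curvatures, an explicit weighted path gives a speed-up of at least $(N+1)/2$. For outputs in $\mathbb R^q$ the supremum is of order $Nq$. If the common scale of the costs is known only within a factor $1+\varepsilon$, the best guaranteed speed-up over detail-balanced digraphs of all sizes is $\frac12\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

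## I. Introduction

In distributed optimization, $N$ agents minimize a sum $f=f_1+\dots+f_N$ of private costs by communicating with their neighbors. Continuous-time proportional-integral (PI) algorithms for this task were developed for undirected graphs in [2], for weight-balanced digraphs in [3], [4], and for unbalanced digraphs in [5]. Using matrix equations from [6], Zhang, Liu, Ji and Wang [1] extended the approach to heterogeneous linear agents. They prove exponential convergence for suitably large gains $\gamma_1,\gamma_2$, and they observe in simulation that larger gains give faster convergence.

The usual benchmark is the centralized flow $\dot y=-\nabla f(y)$. Lee and Shim [7] recover centralized rates by strong coupling. Tian, Chai and Xu [8] compute exact worst-case rates of gradient tracking and identify when they equal the centralized rate. Chen, Wang and Wang [9] show by performance estimation that decentralization can even reduce iteration counts in discrete time. This suggests a question about the controller of [1] that appears to be new: *can finite gains beat the high-gain limit, and by how much?*

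The contributions are as follows.

1) For scalar outputs and a fixed digraph, finite gains beat the centralized flow unless the curvatures are proportional to the left eigenvector of the Laplacian (Theorem 1).

2) For scalar outputs, the best speed-up is $2N-1$ on general digraphs and $N$ on balanced ones. The network can also outrun its fastest member, by an exactly determined factor below two (Theorem 2). An explicit design comes within a factor of four of optimal for all positive curvatures (Theorem 3).

3) The output dimension multiplies the possible speed-up (Theorem 4). On detail-balanced digraphs, uncertainty in the scale of the costs caps it at a logarithmic level, whatever $N$ and $q$ are (Theorem 5).

Several tools come from elsewhere. Optimal decay of linear oscillators is studied in [10], spectral assignment with one damper in [11], and the perfectly absorbing end of a string in [12]. The recursion in Lemma 2 has the form of Bistritz's stability test [13]. The odd–even splitting in Theorem 4 is borrowed from lower-bound constructions such as [14]. The conformal map in Theorem 5 is that of Tannenbaum's gain margin problem, as applied to optimization in [15].

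Sections II and III give preliminaries and the problem. Section IV contains the results, Section V two examples, and Section VI the conclusion.

*Notations:* $\mathbf 1$ is the all-ones vector, and $\lambda_{\min}$ is the least eigenvalue of a symmetric matrix. Kronecker factors $\otimes I_q$ are suppressed. For a real polynomial $p$ of degree $n$, $p^\sharp(\zeta)=\zeta^np(1/\zeta)$.

## II. Preliminaries

### A. Graph Theory

All digraphs have $N\ge2$ nodes and are strongly connected. The weight $a_{ij}$ is positive when agent $i$ hears agent $j$, and $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$.

**Lemma 1** ([16]). Zero is a simple eigenvalue of $\mathcal L$, and the other eigenvalues have positive real parts. There is a positive vector $r$ with $r^T\mathcal L=0$ and $\sum r_i=1$. With $R=\operatorname{diag}(r_i)$, the matrix $R\mathcal L$ has zero row and column sums, and its symmetric part is positive semidefinite with kernel $\mathbb R\mathbf 1$.

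The digraph is *weight-balanced* if $r=\mathbf 1/N$, and *detail-balanced* if $R\mathcal L$ is symmetric. Undirected graphs and bidirectional weighted paths are detail-balanced.

### B. Stable Polynomials

For real numbers $c_0,c_1,\dots$, define
$$p_{-1}=0,\qquad p_0=1,\qquad p_{j+1}=c_j(\zeta-1)p_j+\zeta p_{j-1}.\tag{1}$$

**Lemma 2.** Let $F$ be a real monic polynomial of degree $n\ge1$ with all roots in the open unit disc. There are positive $c_0,\dots,c_{n-1}$ and $g$ such that $p_n+gp_{n-1}$ is a positive multiple of $F$.

*Proof.* For $n=1$, take $c_0=1$ and $g=F(1)$.

Let $F$ have degree $n+1$ and put $a=F(0)$, so that $|a|<1$. Define $G$ by $(1-a^2)\zeta G=F-aF^\sharp$. Then $G$ is monic of degree $n$, its roots lie in the open disc by Rouché's theorem, and $F=\zeta G+aG^\sharp$.

By induction, $G$ is a positive multiple of some $p_n+g'p_{n-1}$. Recursion (1) gives $p_j^\sharp=(-1)^jp_j$. With $b=(-1)^na$, it follows that $F$ is a positive multiple of
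$$(\zeta+b)p_n+g'(1-b)\zeta p_{n-1}.$$
Multiplying by $c_n=1/(g'(1-b))>0$ gives $p_{n+1}+gp_n$ with $g=c_n(1+b)>0$. ∎

## III. Problem Formulation

The agents are $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i\in\mathbb R^q$, with $x_i\in\mathbb R^{n_i}$. As in [1], they satisfy
$$\operatorname{rank}\begin{bmatrix}C_iB_i&0\\-A_iB_i&B_i\end{bmatrix}=n_i+q.$$
Hence $(A_i,B_i)$ is controllable, and the equations $C_i\Psi_i=I$, $B_i\Phi_i=A_i\Psi_i$, $B_i\Upsilon_i=\Psi_i$ are solvable. The state feedback controller of [1] is
$$\begin{aligned}u_i&=-K_ix_i+\Upsilon_i\dot\rho_i-(\Phi_i-K_i\Psi_i)\rho_i,\\ \dot\rho_i&=-\nabla f_i(y_i)/z_i^i-\gamma_1(\mathcal Ly)_i-\gamma_2v_i,\\ \dot v_i&=\gamma_1(\mathcal Ly)_i,\qquad \dot z_i=-(\mathcal Lz)_i.\end{aligned}\tag{2}$$
Here $\gamma_1,\gamma_2>0$, $v_i(0)=0$, and $z_i(0)$ is the $i$th unit vector of $\mathbb R^N$. The entry $z_i^i$ stays positive and tends to $r_i$.

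**Assumption 1.** Each $f_i$ is convex and $C^2$. The sum $f$ has a minimizer $y^*$, and $H=\sum H_i$ is positive definite, where $H_i=\nabla^2f_i(y^*)$.

The error $e_i=x_i-\Psi_i\rho_i$ obeys $\dot e_i=(A_i-B_iK_i)e_i$, and $y_i=\rho_i+C_ie_i$. Setting $e_i=0$ and $z_i^i=r_i$ leaves the *optimization loop*
$$\dot y_i=-\nabla f_i(y_i)/r_i-\gamma_1(\mathcal Ly)_i-\gamma_2v_i,\qquad \dot v_i=\gamma_1(\mathcal Ly)_i,\tag{3}$$
on the invariant subspace $\sum r_iv_i=0$. Its equilibrium is $y_i=y^*$, $v_i=-\nabla f_i(y^*)/(\gamma_2r_i)$. Write the characteristic polynomial of its Jacobian there, and its *rate*, as
$$\chi(s)=\prod_{j=1}^{(2N-1)q}(s+\sigma_j),\qquad \alpha=\min_j\operatorname{Re}\sigma_j.$$

**Remark 1.** The Jacobian of the complete closed loop is block triangular. Its remaining modes are those of $A_i-B_iK_i$ and the nonzero modes of $-\mathcal L$. They can be made arbitrarily fast without changing (3), by pole placement and by replacing $(\mathcal L,\gamma_1)$ with $(c\mathcal L,\gamma_1/c)$. Thus $\alpha$ bounds the rate of the complete loop, and equals it after these choices.

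In (3) we have $\frac d{dt}\sum r_iy_i=-\sum\nabla f_i(y_i)$. The matching centralized flow is therefore $\dot y=-\nabla f(y)$, whose rate is $\lambda_{\min}(H)$. The problem is to find how large the *speed-up* $\alpha/\lambda_{\min}(H)$ can be.

For $q=1$ we write $h_i$ and $h$ for $H_i$ and $H$. We also put $d_i=h_i/r_i$, the rate of agent $i$'s own gradient term, and $d_{\max}=\max_i d_i$.

**Remark 2.** Assumption 1 allows singular $H_i$. Since $\alpha$ is continuous in the $H_i$, the suprema below are unchanged if every cost must be strongly convex, as in [1].

## IV. Main Results

### A. The effect of finite gains

Put $\mathcal H=\operatorname{diag}(H_i)$, $\mathcal K=\gamma_1R\mathcal L$ and
$$\Lambda(s)=s^2R+s\mathcal H+(s+\gamma_2)\mathcal K.$$
The Jacobian of (3) on the whole $(y,v)$-space has characteristic polynomial $\det(R^{-1}\Lambda(s))$. Its range lies in the subspace $\sum r_iv_i=0$, of codimension $q$. Hence
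$$\det(R^{-1}\Lambda(s))=s^q\chi(s).\tag{4}$$

Let the columns of $U$ be a basis of $r^\perp$, and set
$$P=U^T\mathcal H\mathbf 1,\quad Q=U^T\mathcal HU,\quad R_0=U^TRU,\quad L_0=U^TR\mathcal LU.$$
By Lemma 1, $L_0$ and hence $L_0^{-1}$ have positive definite symmetric parts. Dividing the first block row of $[\mathbf 1\ U]^T\Lambda[\mathbf 1\ U]$ by $s$ gives
$$M(s)=\begin{bmatrix}H+sI&P^T\\ sP&\gamma_1(s+\gamma_2)L_0+sQ+s^2R_0\end{bmatrix}.\tag{5}$$
Thus $\det M$ is a nonzero constant multiple of $\chi$.

**Theorem 1.** Let Assumption 1 hold with $q=1$, and fix the digraph. If all $d_i$ are equal, then $\alpha\le h$ for all gains. Otherwise $\beta=P^TL_0^{-1}P>0$, and for fixed $\gamma_2>h$,
$$\alpha=h+\frac{h\beta}{\gamma_1(\gamma_2-h)}+O(\gamma_1^{-2})\qquad(\gamma_1\to\infty).\tag{6}$$
In that case $\partial\alpha/\partial\gamma_1<0$ and $\partial\alpha/\partial\gamma_2<0$ for all sufficiently large $\gamma_1$.

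**Remark 3.** Outside the exceptional case, the trend observed in [1] therefore reverses once the gains are large.

*Proof.* We have $P=0$ exactly when $(h_i)$ is proportional to $r$, that is, when all $d_i$ are equal. In that case (5) gives $\chi(-h)=0$.

Let $P\ne0$. As $\gamma_1\to\infty$,
$$\gamma_1^{1-N}\det M(s)\to(s+h)(s+\gamma_2)^{N-1}\det L_0.$$
So one $\sigma_j$ tends to $h$, and $N-1$ tend to $\gamma_2$. Also $\gamma_1^{-2}R^{-1}\Lambda(\gamma_1s)\to s(sI+\mathcal L)$. So the other $N-1$ numbers $\sigma_j/\gamma_1$ tend to the nonzero eigenvalues of $\mathcal L$.

For large $\gamma_1$, the rate is thus the simple real root near $h$. A Schur complement in (5) gives
$$\alpha=h+\frac{\alpha}{\gamma_1}P^T\Big((\gamma_2-\alpha)L_0+\frac{\alpha^2R_0-\alpha Q}{\gamma_1}\Big)^{-1}P.$$
By the implicit function theorem, $\alpha$ is analytic in $(1/\gamma_1,\gamma_2)$ near $1/\gamma_1=0$. This gives (6) and allows it to be differentiated. ∎

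### B. Sharp speed limits

**Lemma 3.** Let Assumption 1 hold, and put $S=Q-PH^{-1}P^T$. Then $\chi(0)\ne0$ and
$$\sum_j\frac1{\sigma_j}=\operatorname{tr}H^{-1}+\frac{(N-1)q}{\gamma_2}+\frac{\operatorname{tr}(L_0^{-1}S)}{\gamma_1\gamma_2}.\tag{7}$$
The last term is nonnegative, and it vanishes if $\operatorname{rank}\mathcal H=q$. For $q=1$,
$$\prod_{j=1}^{2N-1}\Big(\frac{\sigma_j}{\gamma_2}-1\Big)=-\prod_{i=1}^N\Big(1-\frac{d_i}{\gamma_2}\Big).\tag{8}$$

*Proof.* Near $s=0$,
$$\det M(s)=\det(H+sI)\,\det\big(\gamma_1(s+\gamma_2)L_0+sS+O(s^2)\big).$$
This is nonzero at $s=0$, and its logarithmic derivative there is (7). The matrix $S$ is the Schur complement of $H$ in a matrix congruent to $\mathcal H$. So $S\succeq0$ and $\operatorname{rank}S=\operatorname{rank}\mathcal H-q$, which gives the claims about the last term. Finally, (8) is (4) at $s=-\gamma_2$, where $\Lambda$ is diagonal. ∎

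The extremal networks will be paths. Take positive numbers $r_1,\dots,r_N$ and $k_1,\dots,k_{N-1}$, called masses and springs, and set
$$\gamma_1a_{i,i+1}=k_i/r_i,\qquad \gamma_1a_{i+1,i}=k_i/r_{i+1}.$$
Then $r^T\mathcal L=0$, and $\mathcal K$ is the symmetric path Laplacian with weights $k_i$. A common factor in $R,\mathcal H,\mathcal K$ does not change the roots. We may therefore use unnormalized masses and divide all three matrices by $\sum r_i$ at the end.

**Lemma 4.** On such a path, let $q=1$, $\gamma_2=1$, $\mathcal H=\operatorname{diag}(g,0,\dots,0)$ and $\zeta=s+1$. In (1), take $c_{2j}=r_{N-j}$ and $c_{2j+1}=1/k_{N-1-j}$. Then
$$\det\Lambda(s)=k_1\cdots k_{N-1}\;s\,\big(p_{2N-1}(\zeta)+gp_{2N-2}(\zeta)\big).$$

*Proof.* For $\zeta\ne0$, solve rows $2,\dots,N$ of $\Lambda y=0$ with $y_N=1$. Put $T_i=s^2\sum_{l\ge i}r_ly_l$. Summing rows $i,\dots,N$ gives $y_{i-1}=y_i+T_i/(\zeta k_{i-1})$. Induction using (1) then yields
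$$y_{N-j}=\zeta^{-j}p_{2j},\qquad T_{N-j}=s\zeta^{-j}p_{2j+1}.$$
Summing all rows shows that the first entry of $\Lambda y$ is $T_1+sgy_1$. The $(1,N)$ cofactor of $\Lambda$ is $\zeta^{N-1}k_1\cdots k_{N-1}$, so Cramer's rule gives the formula. ∎

Whenever $c_j=1$, recursion (1) reads
$$p_{j+1}+p_j=\zeta(p_j+p_{j-1}).\tag{9}$$

**Theorem 2.** Under Assumption 1, the following hold for every strongly connected digraph and all positive gains.

(i) $\alpha<(2N-1)q/\operatorname{tr}H^{-1}$. In particular, $\alpha<(2N-1)h$ for $q=1$.

(ii) If $q=1$ and the digraph is weight-balanced, then $\alpha\le Nh$.

(iii) If $q=1$, then $\alpha\le \Gamma_Nd_{\max}$, where
$$\Gamma_N=\max_{0\le\tau\le1}\frac{1+\tau}{1+\tau^{2N-1}}.$$

All three constants are best possible for every $N$, and the first also for every $q$.

**Remark 4.** We have $\Gamma_2=4/3$ and $\Gamma_N\uparrow2$. So the network can be faster than every one of its local gradient loops, but never twice as fast as the fastest. Equality in (ii) holds on an undirected path with equal weights.

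*Proof.* We may assume $\alpha>0$.

*Step 1: the bound (i).* Since $\operatorname{Re}(1/\sigma_j)\le1/\alpha$, identity (7) gives
$$\frac{(2N-1)q}{\alpha}\ge\operatorname{tr}H^{-1}+\frac{(N-1)q}{\gamma_2}.\tag{10}$$

*Step 2: (ii) and (iii) when $\alpha\le\gamma_2$.* We claim that $\alpha\le d_{\max}$. Otherwise, pick $x\in(d_{\max},\alpha)$. The matrix
$$R^{-1}\Lambda(-x)=x\operatorname{diag}(x-d_i)+\gamma_1(\gamma_2-x)\mathcal L$$
is strictly diagonally dominant with positive diagonal, so its determinant is positive. By (4) that determinant is $-x\prod(\sigma_j-x)$, which is negative. This proves the claim. It implies (iii) because $\Gamma_N\ge1$. It implies (ii) because $d_i=Nh_i\le Nh$ on a balanced digraph.

*Step 3: (ii) and (iii) when $\alpha>\gamma_2$.* Here (10) gives $\alpha<Nh$, which proves (ii).

Put $\tau=\alpha/\gamma_2-1>0$ and $u=d_{\max}/\gamma_2-1$. The left side of (8) is at least $\tau^{2N-1}>0$, so $u>0$.

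If $u>1$, then (8) gives $\tau^{2N-1}\le u^N$. Hence $\tau\le u$ and $\alpha\le d_{\max}$.

If $u\le1$, every factor on the right of (8) has modulus at most one, and one has modulus $u$. Thus $\tau^{2N-1}\le u\le1$ and
$$\frac\alpha{d_{\max}}=\frac{1+\tau}{1+u}\le\frac{1+\tau}{1+\tau^{2N-1}}\le \Gamma_N.$$

*Step 4: sharpness.* Let $-1<\tau<1$. Lemmas 2 and 4, applied to $F=(\zeta+\tau)^{2N-1}$, give a path with $\gamma_2=1$, one nonzero curvature, and $\chi(s)=(s+1+\tau)^{2N-1}$. After normalization, (7) and (8) give
$$\frac\alpha h=N-(N-1)\tau,\qquad \frac\alpha{d_{\max}}=\frac{1+\tau}{1+\tau^{2N-1}}.$$
Letting $\tau\downarrow-1$ shows that (i) is sharp for $q=1$, and taking $H_i=h_iI_q$ extends this to every $q$. The maximum defining $\Gamma_N$ is attained in $(0,1)$, which gives equality in (iii).

For (ii), take unit masses, unit springs and $g=1$. By (9), $p_{2N-1}+p_{2N-2}=\zeta^{2N-1}$, so $\alpha=1$. After normalization, $h=1/N$. ∎

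### C. A fast network for given costs

The preceding examples put all curvature at one agent. Weight imbalance gives a speed-up of order $N$ however the curvature is distributed.

**Theorem 3.** Let Assumption 1 hold with $q=1$ and $h_1\ge\dots\ge h_N>0$. Put $b_i=h_1+\dots+h_i$ and $\gamma=\sum_ib_i$. For any $c>0$, use the path and gains
$$a_{i,i+1}=c,\qquad a_{i+1,i}=c\,b_i/b_{i+1},\qquad \gamma_1=\gamma/c,\qquad\gamma_2=\gamma.$$

(a) We have $\chi(s)=(s+\gamma)^{2N-1}$, so
$$\alpha=\sum_i(N+1-i)h_i\ge\frac{N+1}2\,h.$$

(b) If $f_i(y)=\frac12h_i(y-y_i^\circ)^2$, the solution of (3) with $v(0)=0$ satisfies
$$\max_i|y_i(t)-y^*|\le E\,e^{2N-\gamma t/2},$$
where $E=\max_i|y_i(0)-y^*|+\max_i|y_i^\circ-y^*|$.

(c) Suppose that the costs are strongly convex with globally Lipschitz gradients. Choose $c$ and $K_i$ so that the modes in Remark 1 decay faster than $e^{-\gamma t}$. Then, for all $x_i(0)$ and $\rho_i(0)$, controller (2) gives $y_i(t)-y^*=O(e^{-at})$ for every $a<\gamma$.

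**Remark 5.** For identical costs, Theorem 1 rules out any speed-up on a balanced digraph, while this path gives $(N+1)/2$. By (b), the gain is visible in finite time. Accuracy $\delta E$ is reached by time $h^{-1}\big(8+\frac4N\ln\frac1\delta\big)$, whereas the centralized flow needs $h^{-1}\ln\frac1\delta$ to reduce its error by the factor $\delta$.

*Proof.* *Step 1: a triangular form.* The path has $r_i=b_i/\gamma$ and $k_i=b_i$. Let $\tilde y,\tilde v$ be the deviations from equilibrium. Put $b_0=0$ and $\phi_i=\sum_{l\le i}b_l\tilde v_l$, so that $\phi_0=\phi_N=0$. The linearization of (3) is
$$\dot\phi_i=\gamma b_i(\tilde y_i-\tilde y_{i+1})\qquad(i<N),$$
$$b_i\dot{\tilde y}_i+\dot\phi_i=-\gamma\big[h_i\tilde y_i+b_{i-1}(\tilde y_i-\tilde y_{i-1})+\phi_i-\phi_{i-1}\big].$$
Set $\xi_i=\tilde y_i+\phi_i/b_i$, so that $\xi_N=\tilde y_N$. Since $h_i+b_{i-1}=b_i$, the equations become
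$$\dot\xi_i=\gamma\Big(\frac{b_{i-1}}{b_i}\xi_{i-1}-\xi_i\Big)\quad(i\le N),\qquad \dot{\tilde y}_i=\gamma(\tilde y_{i+1}-\tilde y_i)+\dot\xi_i\quad(i<N).\tag{11}$$
In the order $\xi_1,\dots,\xi_N,\tilde y_{N-1},\dots,\tilde y_1$, this system is triangular with diagonal $-\gamma$. Chebyshev's sum inequality completes (a).

*Step 2: the transient.* For quadratic costs, (11) is exact. Its matrix is $\gamma(D-I)$, where $D^{2N-1}=0$ and $D$ acts by
$$\xi_i^+=\frac{b_{i-1}}{b_i}\xi_{i-1},\qquad \tilde y_i^+=\tilde y_{i+1}+\xi_i^+-\xi_i.$$
The number $\phi_i(0)/b_i$ is a weighted average of the $y^*-y_l^\circ$. So all initial coordinates have modulus at most $E$. The map $D$ preserves the joint bounds $|\xi_i|\le E$ and $|\tilde y_i|\le(1+2(N-i))E$. Hence
$$|\tilde y_i(t)|\le(2N-1)E\,e^{-\gamma t}\sum_{l=0}^{2N-2}\frac{(\gamma t)^l}{l!}\le(2N-1)4^{N-1}E\,e^{-\gamma t/2}.$$
Since $(2N-1)4^{N-1}\le e^{2N}$, part (b) follows.

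*Step 3: global convergence.* As $\mathcal K$ is symmetric and $r^T\tilde v=0$, there is a unique $\eta\perp\mathbf 1$ with $\mathcal K\eta=R\tilde v$. Along (3), $\dot\eta$ is the orthogonal projection of $\tilde y$ onto $\mathbf 1^\perp$. Consider
$$V=\tfrac12\tilde y^TR\tilde y+\tfrac\gamma2\eta^T\mathcal K\eta+\delta\,\tilde y^TR\eta.$$
If $m$ is a common strong convexity constant, then
$$\dot V\le-m\|\tilde y\|^2-\delta\gamma\,\eta^T\mathcal K\eta+\delta C\big(\|\tilde y\|^2+\|\tilde y\|\|\eta\|\big),$$
with $C$ independent of $\delta$. For small $\delta>0$, $V$ is positive definite and $\dot V\le-c'V$ for some $c'>0$.

Under (2), the deviation $X$ of $(\rho,v)$ obeys the same equations with an added term of norm at most $C'e^{-\gamma t}(1+\|X\|)$. The estimate for $V$ therefore gives $X\to0$. Then $\dot X=JX+o(\|X\|)+O(e^{-\gamma t})$, where $J$ is the Jacobian of (3). Part (a) and Grönwall's inequality give (c). ∎

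### D. Vector outputs

**Theorem 4.** For $N,q\ge2$, the supremum of $\alpha/\lambda_{\min}(H)$ over strongly connected digraphs, positive gains and costs satisfying Assumption 1 lies between $(N-\frac32)q$ and $(2N-1)q$.

**Remark 6.** Even two agents can thus achieve an arbitrarily large speed-up in high dimension. The construction uses ill-conditioned costs to join $q$ copies of a path into one long path.

*Proof.* The upper bound follows from Theorem 2(i).

*Step 1: the construction.* Take $\gamma_2=1$, masses $(\epsilon,1,\dots,1,\frac12)$ and springs $(2,1,\dots,1)$. For $N=2$ these lists are $(\epsilon,\frac12)$ and $(2)$. With superscripts for coordinates and $1\le j<q$, choose quadratic costs with
$$y^T\mathcal Hy=(y_2^1)^2+\frac1\epsilon\sum_{j\text{ odd}}(y_N^j-y_N^{j+1})^2+\frac1\epsilon\sum_{j\text{ even}}(y_1^j-y_1^{j+1})^2.$$
After normalization, testing $H$ on the all-ones vector gives $\lambda_{\min}(H)\le1/((N-\frac32)q)$. It remains to show that $\liminf_{\epsilon\to0}\alpha\ge1$.

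*Step 2: the bounded roots.* Use the $q-1$ penalized differences as new coordinates. Then $\epsilon^{q-1}\det\Lambda$ converges coefficientwise to $s^{q-1}\det\Lambda_\flat$. Here $\Lambda_\flat$ is the matrix of the scalar path obtained by identifying each penalized pair of nodes and setting the mass $\epsilon$ to zero.

Eliminate the massless nodes by Schur complements. Each contributes a constant multiple of $\zeta=s+1$. A massless leaf disappears, and two springs of weight 2 in series become one unit spring.

The remaining path has unit springs and curvature 1 at its first node. Its masses are 1, except that the last is $c_0\in\{1,\frac12\}$. By Lemma 4, which also holds for a single node, and by (9), its determinant is $s$ times a power of $\zeta$ times $c_0s+1$. So $\epsilon^{q-1}s^{-q}\det\Lambda$ tends to a nonzero polynomial with roots in $\{-1,-2\}$. Consequently the $\sigma_j$ can accumulate only at $1$, $2$ and $\infty$.

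*Step 3: the unbounded roots.* If $\Lambda(-\sigma)u=0$ with $u\neq0$, then
$$(u^*Ru)\sigma^2-(u^*\mathcal Hu+u^*\mathcal Ku)\sigma+u^*\mathcal Ku=0.$$
The three quadratic forms are real and nonnegative, and the first is positive. So a real $\sigma$ is nonnegative. A nonreal $\sigma$ satisfies $2\operatorname{Re}\sigma\ge|\sigma|^2$, and hence $|\sigma|\le2$. The unbounded $\sigma_j$ are therefore real and positive, which completes the proof. ∎

### E. Uncertain curvature

The designs above are tuned to the Hessians. Suppose instead that one digraph and one pair of gains must serve all the costs $\theta f_i$, with a common factor $\theta\in[1,\kappa]$. Let $\alpha_\kappa$ be the least rate over this family.

**Theorem 5.** Let Assumption 1 hold, let $\kappa>1$, and put $\mu=\kappa^{1/4}$. For every $N$ and $q$, every detail-balanced digraph and all positive gains,
$$\frac{\alpha_\kappa}{\lambda_{\min}(H)}\le\frac{\mu^3}{\mu^2+1}\ln\frac{\mu+1}{\mu-1}.\tag{12}$$
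On the undirected path with equal weights, there are costs and gains with
$$\frac{\alpha_\kappa}{\lambda_{\min}(H)}\ge N\mu^2\left[1-\Big(\frac{\mu^2-1}{\mu^2+1}\Big)^{1/(2N)}\right].\tag{13}$$

**Remark 7.** Let $\kappa=1+\varepsilon$ with $\varepsilon\to0$. The bound (12) is $\frac12\ln(8/\varepsilon)+o(1)$, and the limit of (13) as $N\to\infty$ is $\frac12\ln(4/\varepsilon)+o(1)$. On detail-balanced digraphs, a speed-up of order $N$ thus requires the scale of the costs to be known to a number of digits proportional to $N$.

The proof is in the Appendix.

## V. Illustrative Examples

**Example 1.** The first example of [1] has curvatures $(0.4,0.8,1.2,1.6)$, so $h=4$. Give its digraph unit weights: $a_{13}=a_{21}=a_{24}=a_{32}=a_{43}=1$. Then $r=(1,1,2,1)/5$ and $(d_i)=(2,4,3,8)$.

The vector $u=(-2,1,0,4)$ solves $(\mathcal Lu)_i=d_i-h$, and so $\beta=\sum r_i(d_i-h)u_i=4$. For $\gamma_2>4$, Theorem 1 gives
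$$\alpha=4+\frac{16}{\gamma_1(\gamma_2-4)}+O(\gamma_1^{-2}).$$

Now number the agents by decreasing curvature. Theorem 3 gives the path with $a_{i,i+1}=c$ and $(a_{21},a_{32},a_{43})=c\,(\frac47,\frac79,\frac9{10})$, with gains $\gamma_1=12/c$ and $\gamma_2=12$. Its characteristic polynomial is $(s+12)^7$, so its rate is three times the centralized rate. By Theorem 2, no digraph and no gains reach the rate 28.

**Example 2.** Let $N=2$, $h_1=1$, $h_2=0$, $\gamma_1a_{12}=\frac38$, $\gamma_1a_{21}=3$ and $\gamma_2=1$. Then $r=(\frac89,\frac19)$ and
$$\chi(s)=s^2\big(s+\tfrac98\big)+\tfrac{27}8(s+1)^2=\big(s+\tfrac32\big)^3.$$
The centralized rate is $1$, and the faster local rate is $\frac98$. The network has rate $\frac32=\Gamma_2\cdot\frac98$, which attains Theorem 2(iii).

## VI. Conclusion

The controller of [1] can converge faster than the centralized flow that it imitates. For scalar outputs the supremal speed-up is $2N-1$, or $N$ under weight balance, and for vector outputs it is of order $Nq$. Three questions remain open: the exact optimum for prescribed curvatures, the exact constant in Theorem 4, and whether digraphs without detailed balance can exceed the bound (12).

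## Appendix: Proof of Theorem 5

Assume $a=\alpha_\kappa>0$. Let $\Lambda_\theta$ and $M_\theta$ denote $\Lambda$ and $M$ with $\mathcal H$ replaced by $\theta\mathcal H$, where $\theta$ may be complex. Both are affine in $\theta$.

*Step 1: location of eigenvalues.* The matrix $W(s)=M_1(s)^{-1}M_\kappa(s)$ is holomorphic in $\operatorname{Re}s>-a$. For $w\ne1$,
$$M_\kappa-wM_1=(1-w)M_\theta,\qquad\theta=\frac{\kappa-w}{1-w}.\tag{14}$$
If $w\le0$, then $\theta\in(1,\kappa]$. So $W(s)$ has no eigenvalue in $(-\infty,0]$ anywhere in this half-plane.

Let $s\ne0$ be imaginary, and let $w$ be an eigenvalue of $W(s)$. Then $\Lambda_\kappa u=w\Lambda_1u$ for some $u\ne0$. Put
$$\eta=u^*\mathcal Hu,\qquad Z=u^*\big(sR+(1+\gamma_2/s)\mathcal K\big)u.$$
Detailed balance gives $\operatorname{Re}Z\ge0$. If $\eta=0$, then $\mathcal Hu=0$ and $w=1$. Otherwise $w=1+(\kappa-1)\eta/(Z+\eta)$. In both cases $w$ lies in the closed disc with diameter $[1,\kappa]$, that is,
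$$\Big|\frac{w-\mu^2}{w+\mu^2}\Big|\le\psi:=\frac{\mu^2-1}{\mu^2+1}.\tag{15}$$
By continuity this also holds at $s=0$.

*Step 2: a three-lines estimate.* The function $\varphi(w)=(\sqrt w-\mu)/(\sqrt w+\mu)$ maps $\mathbb C\setminus(-\infty,0]$ into the unit disc. Put $\varphi_0=\varphi(\kappa)=(\mu-1)/(\mu+1)$.

The left side of (15) equals $|2\varphi/(1+\varphi^2)|$, which is at least $2|\varphi|/(1+|\varphi|^2)$. Also $\psi=2\varphi_0/(1+\varphi_0^2)$. So (15) implies $|\varphi(w)|\le\varphi_0$.

For each integer $l\ge1$, the function $\operatorname{tr}\big(\varphi(W(s))^l\big)$ is holomorphic in $\operatorname{Re}s>-a$. It is bounded there by $Nq$, and on the imaginary axis by $Nq\varphi_0^l$. Hadamard's three-lines theorem bounds it by $Nq\varphi_0^{l(1-x/a)}$ at $s=-x$, for $0<x<a$. The spectral radius of a matrix $A$ equals $\limsup_l|\operatorname{tr}A^l|^{1/l}$. Hence every eigenvalue $w$ of $W(-x)$ satisfies
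$$\ln|\varphi(w)|\le\ln\varphi_0+\frac xa\ln\frac1{\varphi_0}.\tag{16}$$

*Step 3: the slow direction.* By (5), as $x\downarrow0$,
$$x^{-q}\det M_{x\vartheta}(-x)\to\det(\vartheta H-I)\det(\gamma_1\gamma_2L_0)$$
coefficientwise in $\vartheta$. So $\det M_\theta(-x)=0$ has a solution $\theta=x/\lambda_{\min}(H)+o(x)$. By (14), $W(-x)$ has the eigenvalue
$$w=\frac{\kappa-\theta}{1-\theta}=\kappa+\frac{(\kappa-1)x}{\lambda_{\min}(H)}+o(x).$$
Direct computation gives $(\kappa-1)\varphi'(\kappa)/\varphi(\kappa)=(\mu^2+1)/\mu^3$. Substituting $w$ into (16) and comparing first-order terms proves (12).

*Step 4: the lower bound.* It suffices to treat $q=1$, since $H_i=h_iI_q$ then covers every $q$. Take unit masses and springs, $\gamma_2=1$ and $g=\theta/\mu^2$ in Lemma 4. Then $|1-g|\le\psi(1+g)$ for all $\theta\in[1,\kappa]$.

With $n=2N-1$, relation (9) gives $p_n+p_{n-1}=\zeta^n$ and $(\zeta+1)p_{n-1}=\zeta^n+1$. So every root of $p_n+gp_{n-1}$ satisfies
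$$\zeta^n(\zeta+g)=1-g.$$
If $x=\operatorname{Re}\zeta>0$, then $x^n(x+g)\le\psi(1+g)$. This forces $x<1$, hence $x+g\ge x(1+g)$, and so $x^{2N}\le\psi$. Therefore $\alpha_\kappa\ge1-\psi^{1/(2N)}$. After normalization, $h=1/(N\mu^2)$ at $\theta=1$, which gives (13). ∎
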